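# TIME RESOLUTION OF THE ERRORS OF COMPUTABLE PREDICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe proved that the expected KL errors of a sufficiently general computable prediction add up to a Martin-Löf random real. For a deterministic model, he also bounded the error of each round from below by means of time-bounded Kolmogorov complexity. We determine how much of the latter bound survives for several classes of noisy models.

Let the model be a computable product measure or finite-order Markov measure of full support. Add up the errors over the last $w(n)$ of the first $n$ rounds, where $w$ is computable and $n-w(n)\to\infty$. Let $a_n$ be the least conditional probability of an outcome of these rounds. For computable non-decreasing $g\ge1$, we prove that this sum is $\Omega(a_ne^{-g(n)})$ for all sufficiently general computable predictions if and only if $a_1+\dots+a_n=O(g(n))$.

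For single rounds the criterion holds for every computable separated measure, so every computable non-increasing lower bound is exponentially small. For the fair coin, inverse polynomial lower bounds hold for windows of length $\log_2 n-O(1)$ and fail as soon as $\log_2n-w(n)\to\infty$.

## §1. Introduction.

A prediction that can learn many sources must keep testing alternatives to the source it actually faces. These tests cause errors. Solomonoff's theorem [10] says that their expected total is finite, but it does not say when they occur. This article asks whether a general prediction has to pay a noticeable price in every round, and if not, how long it can go without paying.

We work in the framework of Miyabe [8, 9]. There, a property holds for all *sufficiently general* computable predictions if every computable measure dominating one fixed computable measure has it. For any computable model, the total expected KL error of such a prediction is Martin-Löf random [9, Theorem 4.1], which determines the decay of the tail sums. For Dirac measures, Miyabe also bounds the individual terms: for every computable time bound $h$, the error of a sufficiently general prediction in round $n$ is $\Omega(2^{-K^h(n)})$ [9, Proposition 4.13(ii)]. In particular it is $\Omega(n^{-2})$. For separated measures, such as the fair coin, his results concern only the sums.

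We show that the termwise bound fails for every computable separated measure, and by an almost exponential margin. Every computable prediction is dominated by a computable one whose error is below $e^{-n/\log(n+1)}$ infinitely often. On the other hand, for each $\varepsilon>0$, the errors of all sufficiently general predictions are $\Omega(e^{-\varepsilon n})$ (Proposition 6.1).

Our main result describes what lies between single terms and tails. Add up the errors over a window of $w(n)$ rounds ending at $n$, and let $a_n$ be the least conditional probability of an outcome of this window. For computable non-decreasing $g\ge1$,

$$a_ne^{-g(n)}\text{ is a lower bound for all sufficiently general predictions}\iff \sum_{k\le n}a_k=O(g(n))$$

(Theorem 3.3). The theorem assumes a regularity condition. Computable product measures and finite-order Markov measures of full support satisfy it for all computable windows whose left ends tend to infinity. The window lengths need not be monotone.

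For the fair coin this gives a threshold, located up to an additive constant. Windows of length $\log n-O(1)$ always carry an error of $\Omega(n^{-1-\varepsilon})$, whereas no inverse polynomial bound holds if $\log n-w(n)\to\infty$ (Proposition 6.3). We also show that the bound for Dirac measures extends to a computable product measure of full support exactly when that measure has an atom (Proposition 6.4).

The closest earlier result is Miyabe's proposition quoted above, which strengthens results of [8]. Hutter [4] had obtained the lower bound $2^{-K(n)}$ for the optimal c.e. semi-measure on computable sequences, together with upper bounds for single rounds. Hutter and Muchnik [5] bound Hellinger sums and study convergence on individual random sequences. Recent work bounds cumulative errors on selected bits [1] and for approximations of the universal mixture [7]. Errors in blocks of constant length are bounded from below in [6], for approximate MDL predictors. To our knowledge, no earlier work determines which lower bounds on single rounds or short windows follow from domination when the model is noisy. Standard techniques are credited where they are used.

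## §2. Preliminaries.

### 2.1. Notations.

We mostly follow [9]. Strings are binary and are denoted by $\sigma,\tau,\rho$, and $\preceq$ is the prefix relation. For a sequence $X$, we write $X_{\le n}$ for its first $n$ bits and $X_{<n}$ for $X_{\le n-1}$. We let $\mathbb N=\{1,2,\dots\}$ and $\log=\log_2$.

A *measure* is a probability measure on $\{0,1\}^{\mathbb N}$. We write $\mu(\sigma)$ for the measure of the cylinder $[\sigma]$, and $\mu(\tau|\sigma)=\mu(\sigma\tau)/\mu(\sigma)$. A measure has *full support* if $\mu(\sigma)>0$ for all $\sigma$. It is *separated* if, in addition, the numbers $\mu(0|\sigma)$ and $\mu(1|\sigma)$ are bounded away from $0$.

From §3 on, the model $\mu$ is a computable measure of full support. The symbol $E$ denotes expectation under $\mu$, and $\mathcal F_k$ is the $\sigma$-algebra generated by the first $k$ bits. When a second measure $\nu$ is given, we put

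$$N(\sigma)=\nu(\sigma)/\mu(\sigma),\qquad N_k=N(X_{\le k}).$$

Then $(N_k)$ is a martingale under $\mu$, with $N_0=1$.

### 2.2. KL divergence.

Let $\psi(t)=t-1-\ln t$. This function is convex, non-negative, and increasing on $[1,\infty)$. For positive distributions $P,Q$ on a finite set,

$$\mathrm{KL}(P\|Q)=\sum_iP(i)\ln\frac{P(i)}{Q(i)}=\sum_iP(i)\,\psi\Big(\frac{Q(i)}{P(i)}\Big).$$

By convexity, for every non-empty event $G$ and every $s\in[0,1]$,

$$\mathrm{KL}(P\|Q)\ge P(G)\,\psi\big(Q(G)/P(G)\big),\tag{1}$$

$$\mathrm{KL}\big(P\,\|\,sQ+(1-s)P\big)\le s\,\mathrm{KL}(P\|Q).\tag{2}$$

We also use the chain rule and Pinsker's inequality $\mathrm{KL}(P\|Q)\ge2(P(G)-Q(G))^2$; see [2].

### 2.3. Generality and prediction errors.

A measure $\xi$ *dominates* $\nu$ if $\xi\ge c\nu$ for some $c>0$. A property holds for *all sufficiently general* $\xi$ if there is a computable measure $\nu$ such that it holds for every computable $\xi$ dominating $\nu$. Mixing $\nu$ with the fair coin, we may always assume that these $\xi$ have full support.

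The error of $\xi$ in round $n$ is

$$\mathrm{err}_n(\xi)=E\,\mathrm{KL}\big(\mu(\cdot|X_{<n})\,\|\,\xi(\cdot|X_{<n})\big),$$

where the two distributions are those of the next bit. If $\xi\ge c\mu$, the chain rule gives $\sum_n\mathrm{err}_n(\xi)\le\ln(1/c)$.

Let $K^h$ be prefix-free complexity with a computable time bound $h$. The sequence $2^{-K^h(n)}$ is computable and summable. Conversely, by the KC theorem [3, Theorem 3.6.1], every computable summable sequence of positive reals is $O(2^{-K^h(n)})$ for some computable $h$. The lower bound of [9, Proposition 4.13(ii)] therefore yields the following. If $\mu$ is a computable Dirac measure and $(b_n)$ is positive, computable and summable, then $\mathrm{err}_n(\xi)=\Omega(b_n)$ for all sufficiently general $\xi$.

## §3. Floors.

In this section, we define the lower bounds under study and state the main theorem.

A *window function* is a computable $w:\mathbb N\to\mathbb N$ such that $m(n):=n-w(n)$ is non-negative and tends to infinity. The error in the $n$th window is

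$$W_n(\xi)=\sum_{k=m(n)+1}^{n}\mathrm{err}_k(\xi).$$

For $|\sigma|=m(n)$, let $\xi_{\sigma,n}$ be the distribution $\tau\mapsto\xi(\tau|\sigma)$ on $\{0,1\}^{w(n)}$. By the chain rule,

$$W_n(\xi)=\sum_{|\sigma|=m(n)}\mu(\sigma)\,\mathrm{KL}(\mu_{\sigma,n}\|\xi_{\sigma,n}).\tag{3}$$

**Definition 3.1.** A sequence $(b_n)$ of positive reals is a *floor* for $(\mu,w)$ if $\liminf_nW_n(\xi)/b_n>0$ for all sufficiently general $\xi$. When $w\equiv1$, we call it a *floor for single rounds*.

For $|\sigma|=m(n)$, let $r_n(\sigma)=\min_{|\tau|=w(n)}\mu(\tau|\sigma)$. Put

$$a_n=\min_{|\sigma|=m(n)}r_n(\sigma),\qquad \bar a_n=\max_{|\sigma|=m(n)}r_n(\sigma),\qquad S_n=\sum_{k\le n}a_k,\qquad \bar S_n=\sum_{k\le n}\bar a_k.$$

These reals are computable uniformly in $n$, and $0<a_n\le\bar a_n\le2^{-w(n)}$.

**Definition 3.2.** The pair $(\mu,w)$ is *regular* if $\bar S_n=O(S_n)$.

Regularity holds in each of the following cases.

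- $\mu$ is a product measure and $w$ is arbitrary. Here $\bar a_n=a_n$.
- $\mu$ is a time-homogeneous Markov measure of finite order $r$ and $w$ is arbitrary. Changing $\sigma$ affects only the first $r$ factors of $\mu(\tau|\sigma)$, and full support bounds these factors away from $0$. Hence $\bar a_n=O(a_n)$.
- $\mu$ is separated and $w$ is bounded. Here $\inf_na_n>0$.

**Theorem 3.3.** *Let $\mu$ be a computable measure of full support, and let $w$ be a window function such that $(\mu,w)$ is regular. Let $g:\mathbb N\to[1,\infty)$ be computable and non-decreasing. Then the following are equivalent.*

(i) *The sequence $a_ne^{-g(n)}$ is a floor for $(\mu,w)$.*

(ii) *$S_n=O(g(n))$.*

The two directions follow from Theorems 4.1 and 5.1. Neither of those theorems needs regularity, which serves only to make their bounds meet.

## §4. Errors that cannot be avoided.

**Theorem 4.1.** *Let $\mu$ be a computable measure of full support, $w$ a window function, and $\varepsilon>0$. There is a computable measure $\nu$ such that every measure $\xi$ dominating $\nu$, computable or not, satisfies*

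$$\liminf_n\frac{W_n(\xi)}{a_ne^{-\varepsilon\bar S_n}}>0.$$

The measure $\nu$ will place a small bet on one unlikely outcome of each window. We show that a dominating measure has to copy these bets on a set of histories whose $\nu$-measure stays bounded away from $0$. A second moment estimate then bounds the $\mu$-measure of this set from below.

The first step uses the folklore device of passing to a string at which a martingale is almost extremal.

**Lemma 4.2.** *Let $\xi$ dominate a measure $\nu$ of full support, and let $\delta>0$. Let $T_m$ be the union of the cylinders $[\sigma]$ with $|\sigma|=m$ such that*

$$\xi(\tau|\sigma)\ge\nu(\tau|\sigma)/(1+\delta)\quad\text{for all }\tau.$$

*Then there is $\kappa>0$ such that $\nu(T_m)\ge\kappa$ for all large $m$.*

*Proof.* Let $R(\sigma)=\xi(\sigma)/\nu(\sigma)$ and $R_0=\inf_\sigma R(\sigma)>0$. Since

$$\xi(\tau|\sigma)=\nu(\tau|\sigma)\,R(\sigma\tau)/R(\sigma),$$

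every $\sigma$ with $R(\sigma)\le(1+\delta)R_0$ has the required property.

Choose $\sigma_0$ with $R(\sigma_0)\le(1+\delta/2)R_0$, and let $m\ge|\sigma_0|$. Under $\nu$ conditioned on $[\sigma_0]$, the non-negative variable $R(X_{\le m})-R_0$ has mean $R(\sigma_0)-R_0\le\delta R_0/2$. Markov's inequality gives $\nu(T_m)\ge\nu(\sigma_0)/2$. ⊣

We now construct $\nu$. For each $n$ and each $\sigma$ of length $m(n)$, search for one string $\tau$ of length $w(n)$ with $\mu(\tau|\sigma)<2r_n(\sigma)$, and call $\sigma\tau$ *marked*. The set of marked strings is decidable. A string has at most one marked child. A marked child is less than twice as likely as its sibling, so its conditional probability is below $2/3$.

Fix a rational $\eta\in(0,1/12]$. If $\rho b$ is marked, where $b$ is a bit, put

$$\nu(b|\rho)=(1+\eta)\,\mu(b|\rho)$$

and give the remaining probability to the other bit. If $\rho$ has no marked child, put $\nu(\cdot|\rho)=\mu(\cdot|\rho)$. This defines a computable measure of full support.

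The windows may overlap, so the bets need not be independent. The next lemma handles this by an argument in the spirit of Khas'minskii's lemma on exponential moments.

**Lemma 4.3.** *For this $\nu$, we have $EN_n^2\le e^{12\eta\bar S_n}$ for all $n$.*

*Proof.* Let $B_k$ be the event that $X_{\le k}$ is marked. If $0\le j\le m(k)$, then $\mu(B_k|\mathcal F_j)\le2\bar a_k$.

If $m(k)<j<k$, a string of length $j$ has $2^{k-j}$ extensions of length $k$. At most one of them is marked, and it is less than twice as likely as each of the others. So in this case $\mu(B_k|\mathcal F_j)\le2\cdot2^{j-k}$. Consequently,

$$\mu(B_k)\le2\bar a_k,\qquad \mu(B_k|\mathcal F_j)\le2\,(\bar a_k+2^{j-k})\quad(1\le j<k).\tag{4}$$

Put $u=3\eta\le1/4$ and $P_n=\prod_{k\le n}(1+u\mathbf 1_{B_k})$. The ratio $N_k/N_{k-1}$ equals $1+\eta$ on $B_k$ and is at most $1$ elsewhere. Hence $N_n^2\le P_n$.

The increment $\Delta_k=P_k-P_{k-1}$ is non-negative and $\mathcal F_k$-measurable, and

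$$\Delta_k=u\mathbf 1_{B_k}\Big(1+\sum_{1\le j<k}\Delta_j\Big).$$

By (4),

$$E\Delta_k\le2u\Big(\bar a_k\,EP_{k-1}+\sum_{1\le j<k}2^{j-k}E\Delta_j\Big).$$

Summing over $k\le n$ gives

$$EP_n-1\le2u\sum_{k\le n}\bar a_k\,EP_{k-1}+2u\,(EP_n-1).$$

As $2u\le1/2$, we obtain $EP_n\le1+4u\sum_{k\le n}\bar a_kEP_{k-1}$. By induction,

$$EP_n\le\prod_{k\le n}(1+4u\bar a_k)\le e^{12\eta\bar S_n}.$$

This proves the lemma. ⊣

*Proof of Theorem 4.1.* Choose $\eta$ with $12\eta\le\min\{1,\varepsilon\}$, and let $\xi$ dominate the resulting $\nu$. Apply Lemma 4.2 with $1+\delta=(1+\eta)/(1+\eta/2)$. Let $n$ be large and $m=m(n)$. By the Cauchy–Schwarz inequality and Lemma 4.3,

$$\mu(T_m)\ge\frac{\nu(T_m)^2}{EN_m^2}\ge\kappa^2e^{-\varepsilon\bar S_n}.\tag{5}$$

Fix $\sigma$ of length $m$ with $[\sigma]\subseteq T_m$. Let $\sigma\rho$ be a shortest marked proper extension of $\sigma$. Its length is at most $n$, so $\mu(\rho|\sigma)\ge a_n$. By minimality, $\nu$ and $\mu$ have the same conditional probabilities along $\rho$ except at its last bit. Thus $\nu(\rho|\sigma)=(1+\eta)\mu(\rho|\sigma)$, and so

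$$\xi(\rho|\sigma)\ge(1+\eta/2)\,\mu(\rho|\sigma).$$

Apply (1) to the event that the window begins with $\rho$. This gives $\mathrm{KL}(\mu_{\sigma,n}\|\xi_{\sigma,n})\ge a_n\psi(1+\eta/2)$. By (3) and (5),

$$W_n(\xi)\ge\kappa^2\,\psi(1+\eta/2)\,a_ne^{-\varepsilon\bar S_n}$$

for all large $n$. ⊣

## §5. Errors that can be avoided.

**Theorem 5.1.** *Let $\mu$ be a computable measure of full support and $w$ a window function. Let $g:\mathbb N\to[1,\infty)$ be computable and non-decreasing with $\sup_nS_n/g(n)=\infty$. For every computable measure $\nu$ and every $\varepsilon\in(0,1)$, there is a computable measure $\xi\ge(1-\varepsilon)\nu$ that dominates $\mu$ and satisfies*

$$\liminf_n\frac{W_n(\xi)}{a_ne^{-g(n)}}=0.$$

Replacing $\nu$ by $\xi$ costs little. By the chain rule, the total error rises by at most $-\ln(1-\varepsilon)$, whatever the model is.

Think of $N$ as the capital of a gambler. A prediction makes no error in a round in which its gambler does not bet. To skip a window and still dominate $N$, a gambler must enter the window holding the largest value that $N$ can reach in it. We find a window in which this is cheap as long as the capital stays below a cap $A$. On the remaining histories we skip as much of the window as we can afford, and dilute the other bets with idle capital. Finally, we repeat this modification infinitely often.

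### 5.1. Two bounds on the total amount of betting.

In this subsection and the next, $\nu$ is a measure with $\nu\ge c\mu$ for some $c>0$, and $A\ge1$ is a real. Put

$$Y_k=\sqrt{\min\{N_k,A\}},\qquad N_k^*=\max_{0\le j\le k}N_j\ge1,\qquad d_k=\mathrm{KL}\big(\mu(\cdot|X_{<k})\,\|\,\nu(\cdot|X_{<k})\big).$$

The next lemma gives a truncated and a weighted variant of the usual telescoping bounds on error sums; compare [10] and [5, Lemma 4].

**Lemma 5.2.**

(i) $\sum_kE(Y_k-Y_{k-1})^2\le1+\ln A$.

(ii) $H:=\sum_kE\big[\sqrt{N_{k-1}^*}\,d_k\big]<\infty$.

*Proof.* (i) Let $F(t)=t+t\ln(A/t)$ for $0<t\le A$, and $F(t)=A$ for $t\ge A$. This function is non-negative and continuously differentiable. Its second derivative is $-1/t$ below $A$ and $0$ above $A$.

For $s,t>0$, write $s'=\min\{s,A\}$ and $t'=\min\{t,A\}$. Taylor's formula gives

$$\begin{aligned}F(s)+F'(s)(t-s)-F(t)&=\int_{s'}^{t'}\frac{t-v}{v}\,dv\ \ge\int_{s'}^{t'}\frac{t'-v}{v}\,dv\\&=t'\ln\frac{t'}{s'}-t'+s'\ \ge\big(\sqrt{t'}-\sqrt{s'}\big)^2.\end{aligned}$$

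The first inequality holds because $t\ne t'$ implies $t>t'=A\ge s'$. The second follows from $\ln(t'/s')\ge2(1-\sqrt{s'/t'})$.

Take $s=N_{k-1}$ and $t=N_k$. The linear term has mean zero, so

$$E(Y_k-Y_{k-1})^2\le EF(N_{k-1})-EF(N_k).$$

The sum over $k$ is at most $F(1)=1+\ln A$.

(ii) We have $d_k=E[\ln N_{k-1}-\ln N_k\,|\,\mathcal F_{k-1}]$ and $N\ge c$. Hence

$$E\Big[\sum_{k>j}d_k\,\Big|\,\mathcal F_j\Big]\le\ln(N_j/c)\le4\,(N_j/c)^{1/4}.$$

For $i\ge0$, let $\zeta_i$ be the least $j$ with $N_j\ge2^i$, or $\infty$ if there is none. When $\zeta_i$ is finite, $N_{\zeta_i}^{1/4}\le2^{-3i/4}N_{\zeta_i}$. Also, $E[N_{\zeta_i}\mathbf 1_{\{\zeta_i<\infty\}}]=\nu(\zeta_i<\infty)\le1$. Therefore

$$E\sum_{k>\zeta_i}d_k\le4c^{-1/4}\,2^{-3i/4}.$$

Since $\sqrt{N_{k-1}^*}\le\sum_{i\ge0}2^{(i+1)/2}\mathbf 1_{\{\zeta_i<k\}}$, we conclude that

$$H\le4c^{-1/4}\sum_{i\ge0}2^{(i+1)/2-3i/4},$$

which is finite. ⊣

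### 5.2. Modifying one window.

For $n\in\mathbb N$ and $m=m(n)$, define

$$x_n=\frac1{a_n}\sum_{k=m+1}^n2^{-(n-k)/5}\,E\big[(Y_k-Y_{k-1})^2\,\big|\,\mathcal F_m\big],\qquad z_n=\frac1{a_n}\sum_{k=m+1}^n2^{-(n-k)/5}\,E[d_k\,|\,\mathcal F_m].$$

Thanks to the geometric weights, each round is charged a bounded amount, however many windows contain it. Indeed, $\sum_{i\ge0}2^{-i/5}<8$ and $N_m^*\le N_{k-1}^*$ for $k>m$, so Lemma 5.2 gives

$$\sum_na_n\Big(Ex_n+E\big[\sqrt{N_{m(n)}^*}\,z_n\big]\Big)\le8\,(1+\ln A+H).\tag{6}$$

Note that $H$ does not depend on $A$.

**Lemma 5.3.** *Let $n\in\mathbb N$, $m=m(n)$, and $0<\delta\le1$. There is an $\mathcal F_n$-measurable function $M\ge N_n$ with*

$$EM\le e^\delta-1+\big(1+5\sqrt{Ex_n}\big)^2+Ez_n\tag{7}$$

*such that the measure $\xi$ with density $M/EM$ with respect to $\mu$ satisfies*

$$W_n(\xi)\le5\,\delta^{-1/2}A^{-1/4}\,a_n\,E\big[\sqrt{N_m}\,z_n\big].\tag{8}$$

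*Proof.* We first bound the growth of $N$ along every path through the window. Let $m<k\le n$. Given a string of length $m$, each of its extensions of length $k$ has conditional probability at least $2^{n-k}a_n$. So every non-negative $\mathcal F_k$-measurable $V$ satisfies, at every point,

$$V\le a_n^{-1}\,2^{-(n-k)}\,E[V|\mathcal F_m].\tag{9}$$

Taking $V=(Y_k-Y_{k-1})^2$ gives $|Y_k-Y_{k-1}|\le2^{-2(n-k)/5}\sqrt{x_n}$.

Next let $u_k=\max\{0,\ln(N_k/N_{k-1})\}$. Since $\psi(e^u)\ge u^2/2$ for $u\ge0$,

$$d_k=E[\psi(N_k/N_{k-1})\,|\,\mathcal F_{k-1}]\ge E[u_k^2/2\,|\,\mathcal F_{k-1}].$$

Taking $V=u_k^2$ in (9) gives $u_k\le2^{-2(n-k)/5}\sqrt{2z_n}$.

We sum these bounds, using $\sum_{i\ge0}2^{-2i/5}<4.2$ and $Y_m\le\sqrt{N_m}$. This yields

$$\min\{N_n,A\}\le L:=\big(\sqrt{N_m}+5\sqrt{x_n}\big)^2,\tag{10}$$

$$\ln(N_k/N_m)\le6\cdot2^{-2(n-k)/5}\sqrt{z_n}\qquad(m<k\le n).\tag{11}$$

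We now define $M$ on each cylinder $[\sigma]$ with $|\sigma|=m$. On this cylinder, $N_m$, $L$ and $z_n$ are constants.

*Case 1.* $L<A$.

Put $M=L$. By (10), $M\ge N_n$. Since $M$ is constant on $[\sigma]$, we have $\xi_{\sigma,n}=\mu_{\sigma,n}$. Thus $\sigma$ contributes nothing to (3).

*Case 2.* $L\ge A$.

Let $\ell$ be the largest integer in $[m,n]$ such that $N_\ell\le e^\delta N_m$ everywhere on $[\sigma]$. It exists because $m$ qualifies. Put

$$M=e^\delta N_m\frac{N_n}{N_\ell}+(L-N_m)+z_n.$$

Since $L\ge N_m$, we have $M\ge N_n$. The conditional mean of $M$ on $[\sigma]$ is

$$\bar M=e^\delta N_m+(L-N_m)+z_n\ \ge\ \max\{e^\delta N_m,\ A,\ z_n\}.\tag{12}$$

Let $Q$ be the distribution on the window that, starting from $\sigma$, follows $\mu$ through round $\ell$ and follows $\nu$ afterwards. Its density with respect to $\mu_{\sigma,n}$ is $N_n/N_\ell$. Hence $\xi_{\sigma,n}=sQ+(1-s)\mu_{\sigma,n}$ with $s=e^\delta N_m/\bar M$.

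If $\ell=n$, then $Q=\mu_{\sigma,n}$, and again $\sigma$ contributes nothing. Suppose that $\ell<n$. By (2), the chain rule, and the definition of $z_n$,

$$\mathrm{KL}(\mu_{\sigma,n}\|\xi_{\sigma,n})\le s\sum_{k=\ell+1}^nE[d_k|\mathcal F_m]\le s\cdot2^{(n-\ell-1)/5}\,a_nz_n.\tag{13}$$

By the maximality of $\ell$, we have $\ln(N_{\ell+1}/N_m)>\delta$ somewhere on $[\sigma]$. So (11) shows that $z_n>0$ and

$$2^{(n-\ell-1)/5}\le(6/\delta)^{1/2}\,z_n^{1/4}.$$

By (12), $\bar M\ge(e^\delta N_m)^{1/2}A^{1/4}z_n^{1/4}$, and therefore

$$s\le(e^\delta N_m)^{1/2}A^{-1/4}z_n^{-1/4}.$$

Insert these two bounds into (13). As $\sqrt{6e}<5$, we obtain

$$\mathrm{KL}(\mu_{\sigma,n}\|\xi_{\sigma,n})\le5\,\delta^{-1/2}A^{-1/4}\,a_n\sqrt{N_m}\,z_n.$$

The last inequality thus holds for every $\sigma$, and (8) follows from (3). In both cases,

$$E[M|\mathcal F_m]\le(e^\delta-1)N_m+L+z_n.$$

Since $EN_m=1$, Minkowski's inequality gives $EL\le(1+5\sqrt{Ex_n})^2$. This proves (7). ⊣

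### 5.3. The construction.

Call a measure *simple* if it draws finitely many bits from a distribution with rational probabilities and then continues with fair coin tosses. The simple measures can be listed effectively.

**Lemma 5.4.** *Let $\mu,w,g$ be as in Theorem 5.1. Let $\nu$ dominate $\mu$, let $0<\gamma<1$, and let $n_0\in\mathbb N$. There are $n>n_0$ and a simple measure $\pi$ such that*

$$W_n\big((1-\gamma)\nu+\gamma\pi\big)<\gamma\,a_ne^{-g(n)}.$$

*Proof.* Choose $\delta\in(0,1]$ so small that

$$e^\delta-1+(1+5\delta)^2+\delta^2\le\frac1{1-\gamma},\qquad5\delta^{3/2}<\gamma.$$

Since $g\ge1$ and $S_n/g(n)$ is unbounded, there is $J>n_0$ with

$$8\,(1+4g(J)+H)\le\delta^2\,(S_J-S_{n_0}).$$

Put $A=e^{4g(J)}$. By (6), some $n$ with $n_0<n\le J$ satisfies

$$Ex_n+E\big[\sqrt{N_{m(n)}^*}\,z_n\big]\le\delta^2.$$

In particular, each of $Ex_n$, $Ez_n$ and $E[\sqrt{N_{m(n)}}\,z_n]$ is at most $\delta^2$.

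Take $M$ and $\xi$ from Lemma 5.3. Then $EM\le1/(1-\gamma)$. As $g$ is non-decreasing,

$$W_n(\xi)\le5\delta^{3/2}a_ne^{-g(J)}<\gamma\,a_ne^{-g(n)}.$$

Since $M\ge N_n$, we have $\xi\ge(1-\gamma)\nu$ on strings of length $n$. On these strings, therefore, $\xi=(1-\gamma)\nu+\gamma\pi$ for some distribution $\pi$ on $\{0,1\}^n$.

The value of $W_n$ depends only on the probabilities of the strings of length $n$, and it is continuous where they are all positive. So we can replace $\pi$ by a nearby rational distribution and extend it to a simple measure. ⊣

*Proof of Theorem 5.1.* We may assume that $\varepsilon$ is rational. Put

$$\xi_0=(1-\varepsilon/2)\nu+(\varepsilon/2)\mu,\qquad\gamma_1=\varepsilon/4,\qquad n_0=1.$$

At stage $j\ge1$, we have a computable measure $\xi_{j-1}$ dominating $\mu$ and a rational $\gamma_j\in(0,1)$. Search for $n_j>n_{j-1}$ and a simple measure $\pi_j$ such that $\xi_j=(1-\gamma_j)\xi_{j-1}+\gamma_j\pi_j$ satisfies

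$$W_{n_j}(\xi_j)<\gamma_j\,a_{n_j}e^{-g(n_j)}.\tag{14}$$

This is a strict inequality between computable reals, so it is semi-decidable. The search terminates by Lemma 5.4, and $\xi_j$ again dominates $\mu$.

Next, compute a positive rational $\gamma_{j+1}\le\gamma_j/2$ such that (14) remains true for every measure within $2\gamma_{j+1}$ of $\xi_j$ on all strings of length at most $n_j$. This can be done effectively, because $W_{n_j}(\xi)$ is a computable affine function of finitely many values $\ln\xi(\sigma)$, and all $\xi_j(\sigma)$ are positive. This ends stage $j$.

We have $|\xi_j(\sigma)-\xi_{j-1}(\sigma)|\le\gamma_j$ for all $\sigma$. Hence the $\xi_j$ converge to a computable measure $\xi$, and $|\xi(\sigma)-\xi_j(\sigma)|\le2\gamma_{j+1}$. So $\xi$ satisfies (14) for every $j$. Since $\gamma_j\to0$, the limit inferior in the theorem is $0$. Finally,

$$\xi\ge\Big(1-\sum_j\gamma_j\Big)\xi_0\ge(1-\varepsilon/2)\,\xi_0.$$

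Thus $\xi\ge(1-\varepsilon)\nu$, and $\xi$ dominates $\mu$. ⊣

*Proof of Theorem 3.3.* Suppose that $S_n=O(g(n))$. By regularity, there is $\varepsilon>0$ with $\varepsilon\bar S_n\le g(n)$ for all $n$. Then $a_ne^{-g(n)}$ is a floor by Theorem 4.1.

Otherwise $S_n/g(n)$ is unbounded. By Theorem 5.1, every computable measure is dominated by a computable measure that violates the bound, so $a_ne^{-g(n)}$ is not a floor. ⊣

**Remark 5.5.** The search in the proof of Theorem 5.1 uses the computability of $\nu$. We make no corresponding claim for optimal c.e. semi-measures.

## §6. Special cases.

### 6.1. Case of separated measures.

We first describe all computable monotone floors for single rounds.

**Proposition 6.1.** *Let $\mu$ be a computable separated measure. A computable non-increasing sequence $(b_n)$ of positive reals is a floor for single rounds if and only if $b_n=O(e^{-\varepsilon n})$ for some $\varepsilon>0$.*

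*Proof.* For $w\equiv1$, the pair $(\mu,w)$ is regular, $a_n=\Theta(1)$, and $S_n=\Theta(n)$. Apply Theorem 3.3 with $g(n)=1+\ln(b_1/b_n)$. ⊣

In particular, neither $n^{-2}$ nor $e^{-n/\log(n+1)}$ is a floor. So there is no computable separated measure to which the lower bound for Dirac measures extends.

The rounds with such small errors are necessarily rare. The following standard two-point argument shows this.

**Proposition 6.2.** *Let $\mu$ be a computable separated measure and $\varepsilon>0$. For all sufficiently general $\xi$, we have $n^{-1-\varepsilon}\le\mathrm{err}_n(\xi)\le n^{-1}$ for all $n$ outside a set $G$ with $\sum_{n\in G}1/n<\infty$.*

*Proof.* Let $q>0$ be a lower bound on the conditional probabilities of single bits. Choose a rational $\eta\in(0,q/2)$ with $\beta:=\eta^2/q^2<\varepsilon$. Define $\nu$ by

$$\nu(1|\sigma)=\mu(1|\sigma)+\eta/\sqrt n\qquad(|\sigma|=n-1).$$

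Then $E[(N_n/N_{n-1})^2|\mathcal F_{n-1}]\le1+\beta/n$, so $EN_n^2\le(en)^\beta$.

Let $\xi$ dominate $(\mu+\nu)/2$, and let $v_n$ be the $\nu$-expectation of $(\xi(1|X_{<n})-\nu(1|X_{<n}))^2$. By §2.3 and Pinsker's inequality, both $(\mathrm{err}_n(\xi))$ and $(v_n)$ are summable. Hence $\mathrm{err}_n(\xi)\le1/n$ and $v_n\le\eta^2/(8n)$ for all $n$ outside a set with finite sum of reciprocals.

For these $n$, Markov's inequality gives

$$|\xi(1|X_{<n})-\mu(1|X_{<n})|\ge\frac{\eta}{2\sqrt n}$$

on a set of $\nu$-measure at least $1/2$. By the Cauchy–Schwarz inequality, this set has $\mu$-measure at least $(en)^{-\beta}/4$. Pinsker's inequality now yields $\mathrm{err}_n(\xi)\ge\eta^2(en)^{-\beta}/(8n)$, which exceeds $n^{-1-\varepsilon}$ for large $n$. ⊣

### 6.2. Case of Bernoulli measures.

Here the criterion shows how the floors rise as the windows grow.

**Proposition 6.3.** *Let $\mu$ be a computable Bernoulli measure whose less likely bit has probability $\theta\in(0,1/2]$, and let $w$ be a window function.*

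(i) *The sequence $\theta^{w(n)}$ is a floor if and only if $\sum_n\theta^{w(n)}<\infty$.*

(ii) *If $\sum_{k\le n}\theta^{w(k)}=O(\log n)$, then $n^{-1-\varepsilon}$ is a floor for every $\varepsilon>0$. Otherwise, $n^{-C}$ is a floor for no $C$.*

(iii) *Suppose that $w(n)=\alpha\log_{1/\theta}n+O(1)$ with $0\le\alpha<1$. For computable non-decreasing $g\ge1$, the sequence $e^{-g(n)}$ is a floor if and only if $n^{1-\alpha}=O(g(n))$.*

*Proof.* We have $a_n=\bar a_n=\theta^{w(n)}$. Part (i) is Theorem 3.3 with $g\equiv1$.

(ii) Suppose that $S_n=O(\log n)$. Take a computable $v:\mathbb N\to\mathbb N$ with $v(n)=\log_{1/\theta}n+O(1)$, and put $w'=\min\{w,v\}$. This is a window function, and

$$\theta^{w'(n)}=\Omega(1/n),\qquad\sum_{k\le n}\theta^{w'(k)}=O(\log n).$$

For rational $\varepsilon>0$, Theorem 3.3 with $g(n)=1+\varepsilon\ln n$ shows that $n^{-1-\varepsilon}$ is a floor for $w'$. It is then also a floor for the longer windows $w$.

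Conversely, let $n^{-C}$ be a floor, where we may assume $C\in\mathbb N$. Then the smaller sequence $a_ne^{-1-C\ln n}$ is a floor. By Theorem 3.3, $S_n=O(\log n)$.

(iii) Here $a_n=\Theta(n^{-\alpha})$ and $S_n=\Theta(n^{1-\alpha})$. If $e^{-g(n)}$ is a floor, then so is $a_ne^{-g(n)}$, and Theorem 3.3 gives $n^{1-\alpha}=O(g(n))$. Conversely, if $n^{1-\alpha}=O(g(n))$, then $e^{-g(n)}=O(a_ne^{-\varepsilon S_n})$ for small $\varepsilon>0$, and Theorem 4.1 applies. ⊣

For the fair coin, the condition in (i) is equivalent to $K(n)\le w(n)+O(1)$, by the KC theorem and Kraft's inequality. Thus the bounds $2^{-w(n)}$, for computable upper bounds $w$ of $K$, do reappear in the noisy case. A Dirac measure forces an error of this size in round $n$ alone, while the fair coin forces it in the $w(n)$ rounds ending at $n$.

### 6.3. Case of product measures.

Finally, we determine how much independent noise the bound for Dirac measures tolerates.

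**Proposition 6.4.** *Let $\mu$ be a computable product measure of full support. Then every computable summable sequence of positive reals is a floor for single rounds if and only if $\mu$ has an atom.*

*Proof.* For $w\equiv1$, the number $a_n$ is the probability of the less likely value of the $n$th bit. So $\mu$ has an atom if and only if $\prod_n(1-a_n)>0$, that is, $\sum_na_n<\infty$.

Suppose that $\sum_na_n=\infty$, and let $g(n)=1+\sqrt{S_n}$. The computable sequence $a_ne^{-g(n)}$ has sum at most $\int_0^\infty e^{-\sqrt t}\,dt<\infty$. By Theorem 3.3, it is not a floor.

Suppose that $\sum_na_n<\infty$, and let $(b_n)$ be positive, computable and summable. Choose $n_0$ such that $4(a_n+b_n)<1/2$ for all $n\ge n_0$. For these $n$ we can compute the less likely value of the $n$th bit, which we call *rare*. Let $\nu$ be the computable product measure that agrees with $\mu$ before round $n_0$ and gives the rare value probability $4(a_n+b_n)$ in each round $n\ge n_0$.

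By the Borel–Cantelli lemma, $\nu$ is concentrated on the countably many sequences with finitely many rare bits. Each of them is an atom of $\mu$, so $\nu\ll\mu$.

Let $\xi$ dominate $\nu$, and apply Lemma 4.2 with $\delta=1$. By absolute continuity, there is $\kappa'>0$ with $\mu(T_{n-1})\ge\kappa'$ for all large $n$. On $T_{n-1}$, the prediction $\xi$ gives the rare value a probability $y\ge2(a_n+b_n)$. Since $\psi(t)\ge t/8$ for $t\ge2$, inequality (1) bounds the divergence at these histories from below by

$$a_n\,\psi(y/a_n)\ge y/8\ge b_n/4.$$

Hence $\mathrm{err}_n(\xi)\ge\kappa'b_n/4$ for all large $n$. ⊣
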